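# The Exact Privacy–Utility Curve of High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization makes private hyperparameter tuning feasible in high dimensions, but its guarantees do not say how good the selected configuration is, or whether another private method would do better. We answer both questions when users' losses are isotropic Gaussian processes on a $d$-dimensional ball. Consider all tuners that make $o(d^2)$ evaluations and whose evaluation points and output are jointly $\mu$-Gaussian differentially private. We determine their best expected validation loss as $d\to\infty$, including the leading constant. The constant is the value of a convex program that depends only on the kernel, the radius, and one signal-to-noise ratio. A local method approaches it with $O(d)$ evaluations. The converse allows arbitrary privacy mechanisms, full adaptivity, and unlimited computation.

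## 1 Introduction

A tuned hyperparameter can reveal information about the validation users on whom it was chosen. Sopa, Marusic, Avella Medina and Cunningham [1] address this with DP-GIBO, a private version of local Bayesian optimization (BO) [2, 3]. They model each user's loss as a Gaussian process and prove convergence to a local minimum, provided the search starts in a strongly convex neighborhood of that minimum.

Their theorem does not give the loss reached from an uninformed start, and it has no matching lower bound. The authors argue informally that little is lost by searching locally. Even without privacy, the quality of local BO solutions has been studied mainly by experiment [3].

This leaves a basic question: *what is the best loss that a private tuner can reach with a realistic number of evaluations, and does local search reach it?*

We solve this problem in the Gaussian process model of [1], with an optional signal shared among users. As in [1], the whole search path must be private. Let the validation loss have pointwise standard deviation $s$, and let there be $n$ users. For every budget $d\ll N\ll d^2$, the optimal expected loss is

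$$-\big(V(\rho)+o(1)\big)\,s\sqrt d,\qquad \rho=\lim\frac{\mu ns}{2\sqrt d},$$

where $V$ is given by the convex program (2) below.

**Contributions.** (1) We prove that no tuner with a private search path and $o(d^2)$ evaluations exceeds $V(\rho)$, whatever mechanism it uses. (2) We give a local algorithm that attains $V(\rho)$ and is private on every dataset. (3) We show that this algorithm is within a factor $\sqrt{1+\rho^2}$ of every private method, including those with unlimited secret evaluations. (4) We identify $\lim_{\rho\to\infty}V(\rho)$ and show that privacy has a leading-order cost at every finite $\rho$.

## 2 Preliminaries and Motivation

We review the privacy notion and the kernels, state the problem, and work through a one-step example before discussing earlier work. For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

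### 2.1 Differential Privacy

A mechanism is $\mu$-GDP if its outputs on datasets differing in one user are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use four facts from [4].

- Post-processing preserves $\mu$-GDP.
- Adding $\mathcal N(0,I)$ to a statistic of Euclidean sensitivity $\mu$ is $\mu$-GDP.
- An adaptive composition of $\mu_l$-GDP mechanisms is $(\sum_l\mu_l^2)^{1/2}$-GDP.
- Output laws on neighboring datasets have $\chi^2$-divergence at most $e^{\mu^2}-1$.

### 2.2 Gaussian Processes

We consider kernels

$$k(\theta,\theta')=\kappa\big(\tfrac12|\theta-\theta'|^2\big),\qquad \kappa(t)=\int_{[0,\infty)} e^{-at}\,\nu(da),$$

with $\nu$ a probability measure. These are the normalized continuous stationary isotropic kernels that are valid in every dimension [5]. We assume that $\kappa$ is nonconstant and Hölder continuous at $0$. This covers the RBF kernel and every Matérn kernel.

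We can write $k(\theta,\theta')=\langle k_\theta,k_{\theta'}\rangle$ in the Hilbert space $H=L^2(\nu)\otimes\bigoplus_{p\ge0}(\mathbb R^d)^{\otimes p}$, where

$$k_\theta=\bigoplus_{p\ge0}\gamma_p(|\theta|)\otimes\theta^{\otimes p},\qquad \gamma_p(r)(a)=e^{-ar^2/2}\sqrt{a^p/p!}.\tag{1}$$

### 2.3 Problem setting

Let $\Theta\subset\mathbb R^d$ be the ball of radius $R$ about the origin. User $i\in[n]$ has loss $\mathcal L_i=\tau f_0+f_i$, where $f_0,\dots,f_n$ are independent draws from $\mathcal{GP}(0,k)$. The case $\tau=0$ is the model of [1]. The validation loss $f=\frac1n\sum_i\mathcal L_i$ has pointwise variance $s^2=\tau^2+1/n$.

A *tuner with budget $N$* adaptively chooses $\theta_1,\dots,\theta_N\in\Theta$. At each point it sees all $n$ losses, with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma\ge0$. It then outputs $\hat\theta\in\Theta$. Its *gain* is

$$\mathrm{Gain}=-\frac{\mathbb E f(\hat\theta)}{s\sqrt d}.$$

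The expected population loss $\mathbb E[\tau f_0(\hat\theta)]$ equals $(\tau^2/s^2)\,\mathbb Ef(\hat\theta)$, so maximizing the gain also minimizes it.

A tuner is *$\mu$-path-private* if $(\theta_1,\dots,\theta_N,\hat\theta)$ is $\mu$-GDP. DP-GIBO is path-private, since its evaluation points are functions of its private iterates. Path privacy is the relevant requirement whenever candidate configurations are visible, for example when they are sent to users for evaluation.

### 2.4 Motivating example: one private gradient step

Take the RBF kernel $\kappa(t)=e^{-t}$ and small $\tau$. A user's gradient has norm about $\sqrt d$, so privately releasing the average gradient requires noise of standard deviation $2\sqrt d/(n\mu)$ per coordinate. Each coordinate of $\nabla f$ has standard deviation $s$. The ratio of signal to noise is

$$\rho_d=\frac{\mu ns}{2\sqrt d}.$$

If $\rho_d\to\rho$, a step of length $\sqrt t$ gains $\sqrt{te^{-t}}\,\rho/\sqrt{1+\rho^2}$ in the limit. Further steps expose new gradient information, but they must share the privacy budget. Our results determine the best possible use of that budget.

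### 2.5 Related work

**Private tuning and BO.** Private selection methods bound the privacy cost of repeated trials [6, 7]. Kusner et al. [8] privatize only the final result of global BO, so their method is not path-private. The closest work is [1], which we discussed above.

**Optimization of random functions.** Convergence of non-private local BO is studied in [3, 9]. Benning and Döring [10] show that a fixed gradient span algorithm has a deterministic limiting loss. For spin glasses, Subag [11] and El Alaoui, Montanari and Sellke [12] optimize through orthogonal increments, an idea that our algorithm borrows. Huang and Sellke [13] prove that the resulting threshold is optimal among Lipschitz algorithms, and Sellke [14] extends this to low-degree algorithms in pure models. These results have no privacy parameter and do not cover arbitrary adaptive queries. Query lower bounds for the quadratic case appear in [15].

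**Techniques.** The algorithm uses Gaussian two-point gradient estimates [16]. Kalman filtering of private gradients also appears in [17]. The privacy inequality in our converse is a fingerprinting or score argument [18, 19], carried out with a sharp constant. We also use the known fact that weak Gaussian observations remove the large eigenvalues of a posterior covariance [20]. The main new step is a reduction of every private tuner with $o(d^2)$ evaluations to a linear filtering problem.

## 3 Optimal Private Bayesian Optimization

### 3.1 Algorithm

For a matrix or Hilbert–Schmidt operator $M$ with singular values $\lambda_i$, define

$$\mathcal I(M)=\sum_i\frac{\lambda_i^2}{1-\lambda_i^2}$$

if $\|M\|<1$, and $\mathcal I(M)=\infty$ otherwise.

A *schedule* consists of numbers $R^2>t_1>\dots>t_T>t_{T+1}=0$ and a nonzero upper triangular $T\times T$ matrix $M$ with $\|M\|<1$. Put

$$\Delta_l=t_l-t_{l+1},\qquad u_0=0,\qquad u_l=-\kappa'(t_l),\qquad c_l=\sqrt{u_l-u_{l-1}}.$$

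The entry $M_{jl}$ prescribes the correlation between step $l$ and the gradient information that first becomes available in round $j$. Writing $M_l$ for the $l$th column, define

$$C_l=I-\sum_{j<l}M_jM_j^\top,\qquad h_l=\frac{C_l^{-1}M_l}{\sqrt{1-M_l^\top C_l^{-1}M_l}}.$$

Only the first $l$ entries of $h_l$ can be nonzero. The Sherman–Morrison formula gives $C_{l+1}^{-1}=C_l^{-1}+h_lh_l^\top$, so $\sum_l|h_l|^2=\mathcal I(M)$.

> **Algorithm 1: Filtered private local search**
>
> **Input:** a schedule, a batch size $b$, and the privacy level $\mu$.
>
> Set $x_1=0$ and $g_{i0}=0$ for all $i$. For $l=1,\dots,T$:
>
> 1. Draw $\eta_1,\dots,\eta_b\sim\mathcal N(0,t_lI/d)$. Obtain each user's noisy losses $\mathcal L_{ir}^\pm$ at $x_l\pm\eta_r$.
> 2. Compute $g_{il}=\frac{d}{2bt_l}\sum_{r\le b}(\mathcal L^+_{ir}-\mathcal L^-_{ir})\eta_r$.
> 3. Filter each user's gradients: $v_{il}=\sum_{j\le l}(h_l)_j\,(g_{ij}-g_{i,j-1})/c_j$.
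> 4. Let $p_l$ be the predictive mean of $\frac1n\sum_iv_{il}$. With clipping radius $B_l=\rho_d|h_l|\sqrt{d/\mathcal I(M)}$, release
> $$y_l=\frac1{ns}\sum_i\mathrm{clip}_{B_l}(v_{il}-p_l)+\mathcal N(0,I).$$
> 5. Let $\Sigma_l$ be the predictive covariance of $y_l$. Set $w_l=\Sigma_l^{-1/2}y_l$ and $x_{l+1}=x_l-\sqrt{\Delta_l/d}\,w_l$.
>
> **Return** $x_{T+1}$.

Predictive moments are ordinary Gaussian process posterior moments given the probes and $y_1,\dots,y_{l-1}$, computed as though nothing were clipped. Evaluation points and outputs that fall outside $\Theta$ are projected onto it.

Compared with DP-GIBO, the algorithm smooths the loss over the distance it has yet to travel. It also filters each user's gradients before clipping, and moves only along the unpredicted part of each release.

### 3.2 Theoretical Guarantees

Privacy requires no distributional assumption.

**Theorem 3.1.** *Algorithm 1 is $\mu$-path-private for arbitrary loss functions.*

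For utility we work in the regime where the privacy noise and the signal are comparable.

**Assumption 3.2.** The kernel, $R$ and $\sigma$ are fixed. As $d\to\infty$, we have $\mu\to0$, $\tau\to0$, $\log n=o(\sqrt d)$ and $\rho_d\to\rho\in(0,\infty)$.

When $\tau=0$, the condition $\mu\to0$ just says that $n/d\to\infty$.

Let $\Omega$ be the region under the graph of $-\kappa'$:

$$\Omega=\{(u,t):0<t<R^2,\ 0<u<-\kappa'(t)\},\qquad |\Omega|=1-\kappa(R^2).$$

Viewing $M\in L^2(\mathbb R_+^2)$ as an integral operator, define

$$\boxed{V(\rho)=\sup\Big\{\iint M(u,t)\,du\,dt\ :\ M=0\text{ outside }\Omega,\quad \mathcal I(M)\le\rho^2\Big\}.}\tag{2}$$

**Theorem 3.3 (Achievability).** *Under Assumption 3.2, fix a schedule with $\mathcal I(M)<\rho^2$, and let $d\ll b\le d^2$. The gain of Algorithm 1 converges to $\sum_{j\le l}c_j\sqrt{\Delta_l}\,M_{jl}$. The supremum of this quantity over such schedules is $V(\rho)$.*

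**Theorem 3.4 (Converse).** *Under Assumption 3.2, every sequence of $\mu$-path-private tuners with budget $N=o(d^2)$ satisfies $\limsup\mathrm{Gain}\le V(\rho)$.*

Together, the two theorems show that **the optimal gain converges to $V(\rho)$ for every budget $d\ll N\ll d^2$**. Since $b/d$ may grow arbitrarily slowly, $O_\varepsilon(d)$ evaluations suffice to come within $\varepsilon$ of the optimum. Restarts, global surrogates and non-Gaussian mechanisms cannot improve the leading term anywhere in this range.

To prove the converse, we reveal a few very noisy copies of the final output in advance. They carry only $o(d)$ nats of information. They nevertheless suffice to linearize the objective on the subspace spanned by the $o(d^2)$ evaluations. The gain then becomes a sum of correlations $M_{jl}$ between independent Gaussian vectors and orthogonal steps. A step cannot correlate with a vector that has not yet been observed, which confines $M$ to $\Omega$. Privacy bounds $\mathcal I(M)$.

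To describe the curve, let

$$V_\infty=\sup\Big\{\int_0^{R^2}g\ :\ \int_t^{R^2}g^2\le-\kappa'(t)\text{ for all }t\in(0,R^2)\Big\}.$$

This is a form of the algorithmic threshold for spherical spin glasses [13].

**Proposition 3.5.** *(a) We have $V(\rho)\uparrow V_\infty$ as $\rho\to\infty$, and*

$$\frac{\rho\sqrt{|\Omega|}}{\sqrt{1+\rho^2}}\le V(\rho)\le\min\Big\{\rho\sqrt{|\Omega|},\ \frac{\rho\,V_\infty}{\sqrt{1+\rho^2}}\Big\}.$$

*(b) Under Assumption 3.2, any algorithm whose output $\hat\theta$ alone is $\mu$-GDP has $\limsup\mathrm{Gain}\le\rho\sqrt{|\Omega|}$, even if it knows every loss function completely.*

**Comparison to global private methods.** Part (b) applies to the exponential mechanism and to any other private global search. By part (a), such methods improve on Algorithm 1 by a factor of at most $\sqrt{1+\rho^2}$. Under strong privacy, local search is therefore nearly optimal without any restriction on its competitors.

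## 4 Examples

### 4.1 The RBF kernel

For $\kappa(t)=e^{-t}$ and $R\ge1$,

$$V_\infty=2-e^{(1-R^2)/2}.$$

Indeed, $g_*(t)=e^{-\min(t,R^2-1)/2}$ is feasible and has this integral. Its constraint is tight on $[0,R^2-1]$, while $1/g_*$ increases on that interval and is constant afterwards. For any feasible $g$, integration by parts gives $\int g^2/g_*\le\int g_*$. Cauchy–Schwarz then gives $\int g\le\int g_*$.

Take $\tau=0$ and $R$ large. The optimal loss is about $-\mu/2$ for small $\rho$, and about $-2\sqrt{d/n}$ for large $\rho$. At $\rho=1/2$, Algorithm 1 asymptotically obtains over $89\%$ of the gain available to any private algorithm.

### 4.2 Rough and noisy losses

Neither theorem requires differentiable sample paths, so both apply to the Matérn-$1/2$ kernel. The curve also does not depend on $\sigma$. A fixed level of evaluation noise changes only the constant in the $O_\varepsilon(d)$ budget.

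## 5 Discussion

For Gaussian process losses, one curve governs path-private tuning at all budgets between linear and quadratic, and a local method attains it.

**Limitations.** The results are asymptotic and assume a known isotropic kernel on a ball. The constant in the converse uses $\mu\to0$. For secret evaluation points, or budgets of order $d^2$ and above, our only converse is Proposition 3.5(b). We report no experiments.

**Future work.** It remains to determine (i) the exact curve when evaluation points are secret, (ii) whether $\Theta(d^2)$ evaluations can beat $V(\rho)$, and (iii) the corresponding formula for a box.

# Appendix

Write $\mathcal L_i(\theta)=\langle X_i,k_\theta\rangle$ with $X_i=\tau G_0+G_i$, where $G_0,\dots,G_n$ are independent standard Gaussian (isonormal) processes on $H$. Then $G=\frac1{ns}\sum_iX_i$ is standard and $f(\theta)=s\langle G,k_\theta\rangle$. We may add orthogonal coordinates to $H$ freely.

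If $Y$ is a GDP output, group privacy makes the joint law of $Y$ and the data absolutely continuous with respect to the product law. Hence $\langle\psi,X_i\rangle$ is well defined for every $Y$-measurable $\psi\in H$. Assumption 3.2 implies $ns\to\infty$ and $s\to0$.

## A Supporting Lemmas

**Lemma A.1.** *Let $Y$ be $\mu$-GDP and let Assumption 3.2 hold.*

*(a) The posterior mean $m=\mathbb E[G\mid Y]$ lies in $H$, and $\mathbb E\|m\|^2=O(d)$.*

*(b) Let $\psi\in H$ and a self-adjoint operator $\Lambda$ be $Y$-measurable, with $\operatorname{rank}\Lambda=O(d)$ and $\|\Lambda\|=O(1)$ uniformly. If $\phi=\psi-\Lambda G$ satisfies $\mathbb E\|\phi\|^4=O(d^2)$, then*

$$\mathbb E\big[\langle\phi,G\rangle+\operatorname{tr}\Lambda\big]\le\rho\sqrt{d\,\mathbb E\|\phi\|^2}+o(d).$$

*Proof.* The residual

$$\zeta_i=X_i-\frac{\tau^2}{1+(n-1)\tau^2}\sum_{j\ne i}X_j$$

is independent of the other users' data $X_{-i}$. Its covariance is $vI$, where $v=\frac{1+n\tau^2}{1+(n-1)\tau^2}\to1$. Moreover, $\sum_i\zeta_i=(v/s)G$, and $G-\zeta_i/(ns)$ is a function of $X_{-i}$.

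Put $\chi=\sqrt{e^{\mu^2}-1}$, so that $ns\chi/2=(\rho+o(1))\sqrt d$. Let $\zeta_i'$ be a copy of $\zeta_i$ independent of everything else. Convexity of the $\chi^2$-divergence and Cauchy–Schwarz give, for any function $h$,

$$\big|\mathbb Eh(Y,X_{-i},\zeta_i)-\mathbb Eh(Y,X_{-i},\zeta_i')\big|\le\chi\sqrt{\mathbb Eh(Y,X_{-i},\zeta_i')^2}.\tag{3}$$

(a) Apply (3) to $\langle\psi,\zeta_i\rangle$ and sum over $i$. This gives $\mathbb E\langle\psi,G\rangle\le ns\chi\sqrt{\mathbb E\|\psi\|^2}$ for every $Y$-measurable $\psi$. The claim follows from the Riesz representation theorem.

(b) The vector $\phi_i=\phi+\Lambda\zeta_i/(ns)$ is a function of $(Y,X_{-i})$. By (3), $\mathbb E\|\Lambda\zeta_i\|^4=O(d^2)$, so $\|\phi_i-\phi\|=o(\sqrt d)$ in $L^4$. Let $P_\zeta$ be the law of $Y$ given $X_{-i}$ and $\zeta_i=\zeta$. Since $\zeta_i$ is symmetric,

$$\mathbb E\langle\phi_i,\zeta_i\rangle=\frac12\,\mathbb E\int\langle\phi_i,\zeta_i\rangle\,d(P_{\zeta_i}-P_{-\zeta_i})\le\frac\chi2\sqrt{\mathbb E\langle\phi_i,\zeta_i\rangle^2}.$$

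By (3) and $\chi\to0$, the last expectation is $\mathbb E\|\phi\|^2+o(d)$, uniformly in $i$. Finally,

$$\frac sv\sum_i\langle\phi_i,\zeta_i\rangle=\langle\phi,G\rangle+\frac1{nv}\sum_i\langle\Lambda\zeta_i,\zeta_i\rangle,$$

and by (3) the last term has mean $\mathbb E\operatorname{tr}\Lambda+o(d)$. ∎

**Lemma A.2.** *Under a law $\mathbb Q$, let $g_1,g_2,\dots$ be a bounded number of variables, each $\mathcal N(0,1)$ given the past. For predictable vectors $y_i$, put $Z=\sum g_iy_i$ and $S=\sum y_iy_i^\top$.*

*(a) If $S=I$, then $Z$ is standard Gaussian and independent of the initial $\sigma$-field.*

*(b) For every law $\mathbb P$,*

$$\mathbb E_{\mathbb P}\,Z^\top(I+S)^{-1}Z\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q)+\mathbb E_{\mathbb P}\operatorname{tr}S.$$

*Proof.* For fixed $\lambda$, the variable $\exp(\langle\lambda,Z\rangle-\frac12\lambda^\top S\lambda)$ has $\mathbb Q$-mean one given the initial $\sigma$-field. This proves (a). Averaging over $\lambda\sim\mathcal N(0,I)$, as in [21], gives

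$$\mathbb E_{\mathbb Q}\exp\big(\tfrac12Z^\top(I+S)^{-1}Z-\tfrac12\log\det(I+S)\big)=1.$$

Part (b) follows from the Donsker–Varadhan inequality and $\log\det(I+S)\le\operatorname{tr}S$. ∎

**Lemma A.3.** *Given $c>0$, vectors $y_1,y_2,\dots$ can be replaced online by vectors $y_i'$ with $|y_i'|\le|y_i|$ and $\sum y_i'y_i'^\top\preceq c^2I$, so that for every $\delta\in[0,c^2)$,*

$$\sum_i|y_i-y_i'|^2\le\frac{2c^2}{c^2-\delta}\operatorname{tr}(S-\delta I)_+,\qquad S=\sum_iy_iy_i^\top.$$

*Proof.* Let $S'$ be the running sum of $y_i'y_i'^\top$, and let $\mathcal Z$ be its eigenspace for the eigenvalue $c^2$. Project the next vector onto $\mathcal Z^\perp$. Multiply it by the largest factor in $[0,1]$ that keeps $S'\preceq c^2I$. The space $\mathcal Z$ only grows, and it grows strictly whenever the factor is less than one.

Choose an orthonormal basis of the final $\mathcal Z$ in order of appearance. Each basis vector $e$ satisfies $|\langle y_i',e\rangle|\le|\langle y_i,e\rangle|$ for all $i$, so $e^\top Se\ge c^2$. With $X=\operatorname{tr}(S-\delta I)_+$, this gives $\dim\mathcal Z\le X/(c^2-\delta)$. The $\dim\mathcal Z$ largest eigenvalues of $S$ therefore sum to at most

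$$\delta\dim\mathcal Z+X\le\frac{c^2X}{c^2-\delta}.$$

This sum bounds the total squared projection of the $y_i$ onto $\mathcal Z$, and hence the loss at steps with factor one. It also bounds $\sum|y_i|^2$ over the remaining steps, of which there are at most $\dim\mathcal Z$. ∎

**Lemma A.4.** *The function $x\mapsto V(\sqrt x)$ is finite, nondecreasing and concave. Stretching $\Omega$ by a factor $\lambda$ along one axis multiplies $V$ by $\sqrt\lambda$. Multiplying $M$ on either side by a contraction does not increase $\mathcal I(M)$.*

*Proof.* Finiteness follows from $\|M\|_F^2\le\mathcal I(M)$, and monotonicity is immediate. The functional $\mathcal I$ is half the trace of the convex function $x^2/(1-x^2)$ applied to the self-adjoint dilation of $M$. It is therefore convex, which gives concavity. The kernel $\lambda^{-1/2}M(u/\lambda,t)$ has the same singular values as $M$ and $\sqrt\lambda$ times its integral. Contractions do not increase singular values. ∎

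## B Proof of Privacy Result

### Proof of Theorem 3.1

Fix the probes and the evaluation errors. Given earlier releases, the evaluation points and $p_l$ are fixed, and $v_{il}$ depends only on user $i$. Round $l$ thus has sensitivity at most $2B_l/(ns)$, and

$$\sum_l\Big(\frac{2B_l}{ns}\Big)^2=\frac{4\rho_d^2d}{n^2s^2}=\mu^2.$$

The releases are $\mu$-GDP by composition. The evaluation points and the output are post-processing of them. ∎

## C Proofs of Section 3.2

### Proof of Theorem 3.3

We first analyze the ideal process, which neither clips nor projects.

**The filter.** Add one coordinate to $H$ for each evaluation error. The average noisy loss at $\theta$, divided by $s$, is then the pairing of $G$ with $k_\theta$ plus an orthogonal vector of norm $\sigma/(s\sqrt n)\le\sigma$. Consequently $\frac1{ns}\sum_ig_{il}=\hat\Psi_l^\top G$ for an operator $\hat\Psi_l:\mathbb R^d\to H$ determined by the probes. Put

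$$\mathcal A_l=\sum_{j\le l}(h_l)_j\frac{\hat\Psi_j-\hat\Psi_{j-1}}{c_j},\qquad \mathcal C_l=\Big(I+\sum_{j<l}\mathcal A_j\mathcal A_j^\top\Big)^{-1},$$

with $\hat\Psi_0=0$. Before round $l$, the posterior of $G$ is Gaussian with covariance $\mathcal C_l$ and some mean $m_l$. Gaussian conditioning gives

$$\Sigma_l=I+\mathcal A_l^\top\mathcal C_l\mathcal A_l,\qquad m_{l+1}=m_l+\mathcal K_lw_l,\qquad \mathcal K_l=\mathcal C_l\mathcal A_l\Sigma_l^{-1/2},$$

where $\|\mathcal K_l\|\le1$. Each $w_l$ is standard Gaussian and independent of the earlier releases and of the probes drawn so far.

Define $\Psi_l=\frac d{t_l}\mathbb E_\eta[k_{x_l+\eta}\eta^\top]$, where $\eta\sim\mathcal N(0,t_lI/d)$. This is the derivative of $x\mapsto\mathbb E_\eta k_{x+\eta}$ at $x_l$. Given the past, $x_{T+1}-x_l$ has the law of $\eta$. Regressing $w_l$ on this displacement gives

$$-\mathbb E\langle G,k_{x_{T+1}}\rangle=-\sum_l\mathbb E\langle\mathcal K_lw_l,k_{x_{T+1}}\rangle=\sum_l\sqrt{\Delta_l/d}\;\mathbb E\langle\mathcal K_l,\Psi_l\rangle.\tag{4}$$

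**The limit.** Put $t=t_j+t_l$, $x=x_j-x_l$ and $a'=a/(1+at/d)$. A Gaussian integral gives

$$\Psi_j^\top\Psi_l=\int a'(1+at/d)^{-d/2}e^{-a'|x|^2/2}\,(I-a'xx^\top)\,\nu(da).$$

Since $|x|^2\to|t_j-t_l|$ in probability, this equals $(u_{\min(j,l)}+o_P(1))I$ plus a rank-one term of norm $O_P(1)$. Also $\mathbb E\|\hat\Psi_l-\Psi_l\|_F^2=O(d^2/b)=o(d)$.

Write $\approx$ for equality up to Frobenius norm $o_P(\sqrt d)$. Polar decomposition yields an isometry $E:\mathbb R^T\otimes\mathbb R^d\to H$ with

$$\Psi_l\approx E\big((c_1,\dots,c_l,0,\dots,0)^\top\otimes I\big),\qquad \mathcal A_l\approx E(h_l\otimes I).$$

By the resolvent identity, $A\mapsto(I+AA^\top)^{-1}$ is Lipschitz in Frobenius norm. Hence $\mathcal C_lE\approx E(C_l\otimes I)$, and $\Sigma_l-(1+h_l^\top C_lh_l)I$ has trace norm $o_P(d)$. As $\Sigma_l\succeq I$, it follows that $\Sigma_l^{-1/2}\approx(1+h_l^\top C_lh_l)^{-1/2}I$.

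The definition of $h_l$ gives $C_lh_l/\sqrt{1+h_l^\top C_lh_l}=M_l$, so $\mathcal K_l\approx E(M_l\otimes I)$. The variable $\langle\mathcal K_l,\Psi_l\rangle/d$ is therefore bounded and converges in probability to $\sum_{j\le l}c_jM_{jl}$. Equation (4) gives the claimed gain for the ideal process.

**Projection and clipping are inactive.** Every evaluation point, and the output, has law $\mathcal N(0,t_1I/d)$. Since $t_1<R^2$, they all lie in $\Theta$ with probability $1-o(1)$.

We next bound $\|\hat\Psi_l\|$. The vectors $\frac12(k_{x_l+\eta_r}-k_{x_l-\eta_r})$ have off-diagonal inner products

$$\tfrac12\big[\kappa(\tfrac12|\eta_r-\eta_{r'}|^2)-\kappa(\tfrac12|\eta_r+\eta_{r'}|^2)\big].$$

These have second moment $O(1/d)$, because $\kappa$ is bounded, and Lipschitz away from zero. Their Gram matrix, including evaluation errors, thus has norm $O_P(b/\sqrt d)$. The matrix of probes has squared norm $O_P(b/d)$. It follows that $\|\hat\Psi_l\|^2=O_P(\sqrt d)$.

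The ideal process depends on the data only through averages over users, and deviations from these averages are independent of them. Let $\bar v_l=\frac1n\sum_iv_{il}$. Given the evaluation points, $v_{il}-\bar v_l$ is centered Gaussian. The estimates above, with error size $\sigma$, show that its covariance has trace $|h_l|^2d+o_P(d)$ and norm $O_P(\sqrt d)$. Also $|\bar v_l-p_l|=O_P(s\sqrt d)=o_P(\sqrt d)$. Gaussian concentration and $\log n=o(\sqrt d)$ now give

$$\max_i|v_{il}-p_l|\le(|h_l|+o_P(1))\sqrt d.$$

Since $\mathcal I(M)<\rho^2$, nothing is clipped with probability $1-o(1)$. (If $h_l=0$, the vectors being clipped are zero.)

The actual and ideal processes therefore agree with probability $1-o(1)$. In both, the value $\langle G,k_{\hat\theta}\rangle$ has second moment $O(d)$. For the ideal process it is at most $1+Td$. For the actual process, Dudley's bound and the Borell–TIS inequality [22] give $\mathbb E\sup_\Theta\langle G,k_\theta\rangle^2=O(d)$. The two gains thus have the same limit.

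**Schedules attain $V(\rho)$.** A schedule defines a feasible kernel in (2), equal to $M_{jl}/(c_j\sqrt{\Delta_l})$ on $(u_{j-1},u_j)\times(t_{l+1},t_l)$. Its value is therefore at most $V(\rho)$.

Conversely, let $M$ be feasible in (2). For $\lambda<1$, set

$$M^\lambda(u,t)=M(u/\lambda,t/\lambda)\,\mathbf 1\{t\ge1-\lambda\}.$$

Then $\mathcal I(M^\lambda)<\rho^2$, and $\iint M^\lambda\to\iint M$ as $\lambda\uparrow1$.Take $t_l=\lambda^lR^2$ for $l\le T$, with $t_T\le1-\lambda$. The kernel $M^\lambda$ is supported on the rectangles above with $j\le l$. Averaging it over each rectangle preserves its integral and, by Lemma A.4, does not increase $\mathcal I$. The result is the required schedule. ∎

### Proof of Theorem 3.4

Write $z=\hat\theta$, and treat the evaluation errors as part of the tuner's internal randomness. After negating all losses, it suffices to bound $\mathbb E\langle G,k_z\rangle=\mathbb E\langle m,k_z\rangle$. Here $m$ is the posterior mean of $G$ given the path and the output.

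**Step 1: reduction to a polynomial.** By Lemma A.1(a), changing $k_z$ by a vector of norm at most $\varepsilon_0$ changes $\mathbb E\langle m,k_z\rangle/\sqrt d$ by $O(\varepsilon_0)$. At an arbitrarily small cost, we may therefore round $z$ radially so that $r=|z|$ lies in a fixed finite subset of $(0,R]$. We append $z$ to the path, so that $\theta_N=z$. Truncate (1) to

$$\Phi(x)=\bigoplus_{p\le p_0}\gamma_p(r)\otimes x^{\otimes p},\qquad \xi(q)=\sum_{p\le p_0}\|\gamma_p(r)\|^2q^p.$$

For large fixed $p_0\ge1$, the error $\|k_z-\Phi(z)\|$ is arbitrarily small, uniformly in $d$. It is enough to construct a projection $P$ that fixes $k_z$ and to bound $\mathbb E\langle m,P\Phi(z)\rangle$.

The polynomial $\xi$ truncates the power series of $\kappa(r^2-q)$, which has nonnegative coefficients. We have

$$\xi'(q)\le-\kappa'(r^2-q)\quad(0\le q<r^2),\qquad \nabla\Phi(x)^\top\nabla\Phi(x')=\xi'(\langle x,x'\rangle)I+\xi''(\langle x,x'\rangle)\,x'x^\top.\tag{5}$$

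On $\Theta$, the map $\nabla\Phi$ is bounded and Lipschitz in operator norm, uniformly in $d$.

Fix a small $\varepsilon>0$. Constants $C$ do not depend on $d$ or $\varepsilon$, while $o(\cdot)$ is taken with $\varepsilon$ fixed. Choose an integer $K\le C/\varepsilon$ with $K\varepsilon d>\|\nabla\Phi(z)\|_F^2$ for all $z$, and put $N'=N+Kd$. Choose integers $J\to\infty$ so slowly that $L=J^2$ satisfies $N'L^2=o(d^2)$.

**Step 2: hints.** A *hint* is a tuple $\tilde z_i=z+\eta_i$, $i\le p_0$, with fresh independent $\eta_i\sim\mathcal N(0,LI/d)$. It determines an operator $W:\mathbb R^d\to H$ and a vector $\omega\in H$:

$$Wy=\bigoplus_{p\le p_0}\gamma_p(r)\otimes\sum_{i\le p}\tilde z_1\otimes\cdots\otimes\underset{\text{slot }i}{y}\otimes\cdots\otimes\tilde z_p,\qquad \omega=\bigoplus_{p\le p_0}(1-p)\gamma_p(r)\otimes\tilde z_1\otimes\cdots\otimes\tilde z_p.$$

Expand these in the $\eta_i$. Every term of $W-\nabla\Phi(z)$ contains at least one noise factor. In $\omega+Wz$, a term with $j$ noise factors has coefficient $(p-j)+(1-p)=1-j$. Every term of $\omega+Wz-\Phi(z)$ therefore contains at least two.

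When a term is paired with a unit vector of $H$, each noise factor contributes $L/d$ to the second moment. So for any projection $P$ of rank at most $N'$ chosen before the noise is drawn,

$$\mathbb E\|P(W-\nabla\Phi(z))\|_F^2\le\frac{CN'L}d=o(d),\qquad \mathbb E\|P(\omega+Wz-\Phi(z))\|^2\le\frac{CN'L^2}{d^2}=o(1).\tag{6}$$

**Step 3: checkpoints.** Start with $N_0=0$, $U_0=\{0\}\subset H$ and $\mathcal G_0=\sigma(r)$. For $j=1,\dots,K$, do the following.

1. Adjoin the vectors $k_{\theta_i}$, $i>N_{j-1}$, to $U_{j-1}$ one at a time. Stop when the squared Frobenius norm of the projection of $\nabla\Phi(z)$ has grown by at least $\varepsilon d$, or when $i=N$. Let $N_j$ be the last index used, with $N_j=N$ if none remain. The growth is at most $\varepsilon d+C$.

2. Add $N_j$ and $\theta_1,\dots,\theta_{N_j}$ to $\mathcal G_{j-1}$, and then add hints one at a time. The conditional means of $(z,\nabla\Phi(z)/\sqrt d)$ form a bounded martingale, using the Frobenius norm in the second entry. Hence there is a deterministic number of hints, less than $J$, after which the next increment has second moment at most $C/J$. Stop there and call the resulting $\sigma$-field $\mathcal G_j$.

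3. Put $x_j=\mathbb E[z\mid\mathcal G_j]$. Adjoin the range of $\nabla\Phi(x_j)$ to obtain $U_j$, and let $P_j$ project onto $U_j$.

By the choice of $K$, we have $N_K=N$. Thus $x_K=z$, and $P=P_K$ fixes $k_z$.

Gram–Schmidt, applied in the order above, gives an orthonormal basis of $U_K$. We call the vectors added at stage $j$ *block $j$*. Those coming from the tuner's evaluations form its *head*.

Let $\Xi_j=\operatorname{Cov}(z\mid\mathcal G_j)$. One more hint would estimate the coordinate of $z$ along the top eigenvector of $\Xi_j$ with mean squared error $L/d$. By (6), it would estimate $P_j\nabla\Phi(z)$ with mean squared error $o(d)$. Conditional means do at least as well, and that hint barely moves them. Therefore

$$\mathbb E\|\Xi_j\|=o(1),\qquad \mathbb E\big\|P_j\big(\nabla\Phi(z)-\mathbb E[\nabla\Phi(z)\mid\mathcal G_j]\big)\big\|_F^2=o(d).$$

Let $z'$ be a conditionally independent copy of $z$ given $\mathcal G_j$. By (5),

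$$\frac1d\mathbb E\big\|\mathbb E[\nabla\Phi(z)\mid\mathcal G_j]-\nabla\Phi(x_j)\big\|_F^2=\mathbb E\big[\xi'(\langle z,z'\rangle)-2\xi'(\langle z,x_j\rangle)+\xi'(|x_j|^2)\big]+O(1/d).$$

This is $o(1)$, since both inner products have conditional mean $|x_j|^2$ and conditional variance at most $C\|\Xi_j\|$.

Apply Gram–Schmidt to $x_1,\dots,x_K$, filling in degenerate steps by a fixed rule, to get orthonormal vectors $w_1,\dots,w_K$. Put

$$z_l=\langle z,w_l\rangle,\qquad z_{\le j}=\sum_{l\le j}z_lw_l,\qquad q_j=|z_{\le j}|^2.$$

Then $z_{\le K}=z$ and $\mathbb E|z_{\le j}-x_j|^2\le j\,\mathbb E\|\Xi_j\|=o(1)$.

Draw a fresh hint, and from now on let $(W,\omega)$ refer to it. Combining the preceding estimates with (6) and $P_j\nabla\Phi(x_j)=\nabla\Phi(x_j)$ gives

$$\mathbb E\|P_jW-\nabla\Phi(z_{\le j})\|_F^2=o(d).\tag{7}$$

**Step 4: the linear model.** For each basis vector $e$, put $y_e=W^\top e$. Let $\delta_1=\xi'(q_1)$ and $\delta_j=\xi'(q_j)-\xi'(q_{j-1})$ for $j>1$. By (5) and (7), the matrix

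$$\sum_{e\in\text{block }j}y_ey_e^\top-\delta_jI=W^\top(P_j-P_{j-1})W-\delta_jI$$

has expected trace norm $o(d)$.

Let $c_j^2$ be the least multiple of $\varepsilon^2$ that is at least $\delta_j+\varepsilon^2$. Then

$$u_j:=\sum_{i\le j}c_i^2\le\xi'(q_j)+C\varepsilon\le C.\tag{8}$$

Apply Lemma A.3 within each block. It gives vectors $y_e'$ with

$$S_j':=\sum_{e\in\text{block }j}y_e'y_e'^\top\preceq c_j^2I,\qquad \mathbb E\sum_e|y_e-y_e'|^2=o(d).$$

Choose $L^*\to\infty$ so slowly that $L^*$ times the last expectation is still $o(d)$. Draw one more noisy copy $z^*=z+\eta^*$, with $\eta^*\sim\mathcal N(0,L^*I/d)$, and set

$$\alpha_e=\langle e,\omega\rangle+\langle y_e-y_e',z^*\rangle.$$

Then

$$\langle e,\Phi(z)\rangle-\alpha_e-\langle y_e',z\rangle=\langle e,\Phi(z)-\omega-Wz\rangle-\langle y_e-y_e',\eta^*\rangle.$$

By (6), the squares of these errors have expected sum $o(1)$. In particular, $\mathbb E\sum_e\alpha_e^2=O(1)$, because $\|\Phi(z)\|\le1$ and $\sum_e\langle y_e',z\rangle^2\le R^2u_K$.

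Call $r$, the $N_j$ and the $c_j$ *labels*. The labels, the hints and $z^*$ are the *side variables*. Let $Y$ consist of the path and the side variables. It is a randomized post-processing of the path, so it is $\mu$-GDP and $\mathbb E[G\mid Y]=m$. Lemma A.1(a) and Cauchy–Schwarz give

$$\mathbb E\langle m,P\Phi(z)\rangle=\mathbb E\sum_e\langle G,e\rangle\alpha_e+\mathbb E\sum_e\langle G,e\rangle\langle y_e',z\rangle+o(\sqrt d).\tag{9}$$

Add $K$ unused copies of $\mathbb R^d$ to $H$, and let $G^{(j)}$ be the component of $G$ in the $j$th copy. These components are independent of $Y$. Define

$$\beta_j=\frac1{c_j}\Big(\sum_{e\in\text{block }j}\langle G,e\rangle y_e'+(c_j^2I-S_j')^{1/2}G^{(j)}\Big).$$

Then $\beta_j=E_j^\top G$, where the $E_j:\mathbb R^d\to H$ are $Y$-measurable isometries with mutually orthogonal ranges. Finally, define two $K\times K$ matrices:

$$M_{jl}=\frac{\langle\beta_j,w_l\rangle}{\sqrt d},\qquad \Gamma_{jl}=\frac{\langle\beta_j,\beta_l\rangle}d.$$

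**Step 5: the side variables are almost free.** Let $\mathbb P$ be the true law. Define $\mathbb Q$ by keeping the data and the tuner unchanged, but drawing all side variables independently of them and of one another. Under $\mathbb Q$, the noisy copies are centered at $0$ instead of $z$. The vector of labels is uniform over its $e^{o(d)}$ possible values.

There are at most $(KJ+1)p_0$ noisy copies of variance $L/d$, so

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\exp\Big(o(d)+dR^2\Big(\frac{(KJ+1)p_0}L+\frac1{L^*}\Big)\Big)=e^{o(d)}.$$

Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(d)$, and $\mathbb P(\mathcal E)\le e^{o(d)}\sqrt{\mathbb Q(\mathcal E)}$ for every event $\mathcal E$.

Under $\mathbb Q$, define $x_j,w_j,e,y_e',\alpha_e$ by the same measurable functions of the path and side variables as before. Reveal the side variables and the tuner's internal randomness first. Then reveal all users' coordinates along the basis vectors in order, with $G^{(j)}$ following block $j$.

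Each evaluation point depends only on coordinates already revealed. Hence $e$, $y_e'$ and $\alpha_e$ are predictable, and $\langle G,e\rangle$ is standard Gaussian given the past. Moreover, $x_j$ and $w_j$ are known at the end of the head of block $j$. We draw four conclusions, all under $\mathbb P$.

*(i)* By Lemma A.2(a), the $\beta_j$ are independent standard Gaussian vectors under $\mathbb Q$. Bernstein's inequality and the comparison above give $\Gamma\to I$ in $L^2(\mathbb P)$.

*(ii)* Apply Lemma A.2(b) to $Z=\sum_e\langle G,e\rangle\alpha_e$, with $S=\sum_e\alpha_e^2$. It gives

$$(\mathbb E|Z|)^2\le\mathbb E\frac{Z^2}{1+S}\;\mathbb E(1+S)=o(d).$$

With $\bar M=\mathbb E[M\mid Y]$, equation (9) becomes

$$\frac{\mathbb E\langle m,P\Phi(z)\rangle}{\sqrt d}=\mathbb E\sum_{j,l}c_jz_l\bar M_{jl}+o(1).\tag{10}$$

*(iii)* For $j>l$, the vector $w_l$ is known before block $j$. Lemma A.2(b) gives $\mathbb EM_{jl}^2=o(1)$.

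*(iv)* Call $j$ *large* if $c_j^2>\varepsilon^{1/4}$. Largeness is determined by the labels, and by (8) at most $C\varepsilon^{-1/4}$ indices are large.

The contribution to $M_{jj}$ made after the head of block $j$ is $o(1)$ in $L^2$, as in (iii). The head contributes at most $|Z_j|/(c_j\sqrt d)$, where $Z_j=\sum_{e\in\text{head }j}\langle G,e\rangle y_e'$. The stopping rule in Step 3 gives

$$\sum_{e\in\text{head }j}|y_e'|^2\le2(\varepsilon d+C)+2\|P(W-\nabla\Phi(z))\|_F^2.$$

Apply Lemma A.2(b) to $Z_j\mathbf 1\{j\text{ large}\}$, using (6) and $S_j'\preceq CI$. We obtain

$$\mathbb E\big[|Z_j|^2;\,j\text{ large}\big]\le C\varepsilon d\,\mathbb P(j\text{ large})+o(d).$$

Summing over $j$ yields $\mathbb E\sum_{j\text{ large}}M_{jj}^2\le C\varepsilon^{1/2}+o(1)$.

Let $M'$ be $\bar M$ with the entries $j>l$ and the large diagonal entries set to zero. By (iii) and (iv),

$$\mathbb E\|\bar M-M'\|_F^2\le C\varepsilon^{1/2}+o(1).\tag{11}$$

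Put $\vartheta=\varepsilon^{1/16}$ and $M^\circ=(1-\vartheta)M'/\max(1,\|M'\|)$. Bessel's inequality gives $MM^\top\preceq\Gamma$, so $\mathbb E(\|\bar M\|-1)_+=o(1)$. Together with (11), this implies

$$\mathbb E\|\bar M-M^\circ\|\le C\vartheta+o(1).\tag{12}$$

**Step 6: privacy bounds $\mathcal I$.** Define the $Y$-measurable matrices

$$F=(I-M^\circ M^{\circ\top})^{-1}-I,\qquad A=(I+F)M^\circ.$$

They satisfy $\|I+F\|\le1/\vartheta$ and $\operatorname{tr}F=\mathcal I(M^\circ)$. We apply Lemma A.1(b) to

$$\phi=\sum_jE_j\Big(\sqrt d\sum_lA_{jl}w_l-\sum_lF_{jl}\beta_l\Big),\qquad \Lambda=\sum_{j,l}F_{jl}E_jE_l^\top.$$

Its moment condition holds by (i). Direct calculation gives

$$\frac{\langle\phi,G\rangle+\operatorname{tr}\Lambda}d=\langle A,M\rangle+\langle F,I-\Gamma\rangle,\qquad \frac{\|\phi\|^2}d=\|A\|_F^2-2\langle FA,M\rangle+\langle F^2,\Gamma\rangle.$$

Using $2\rho x\le\rho^2+x^2$ and (i), we conclude that

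$$\mathbb E\big[2\langle(I+F)A,\bar M\rangle-\|A\|_F^2-\|F\|_F^2\big]\le\rho^2+o(1).\tag{13}$$

Since $M^\circ M^{\circ\top}=F(I+F)^{-1}$, the bracket equals $\operatorname{tr}F$ when $\bar M$ is replaced by $M^\circ$. It is at least this large at $M'$, which is $M^\circ$ times a scalar greater than one. Also $\|(I+F)A\|_F\le\vartheta^{-2}\sqrt{\mathcal I(M^\circ)}$. By (11) and (13), the bounded quantity $X=\mathbb E\,\mathcal I(M^\circ)$ satisfies

$$X\le\rho^2+C\varepsilon^{1/8}\sqrt X+o(1),\qquad\text{so}\qquad\sqrt X\le\rho+C\varepsilon^{1/8}+o(1).\tag{14}$$

**Step 7: comparison with the convex program.** Set $u_0=q_0=0$. Define an integral kernel equal to $M^\circ_{jl}/(c_jz_l)$ on

$$(u_{j-1},u_j)\times(r^2-q_l,\ r^2-q_{l-1}),$$

omitting columns with $z_l=0$. Its integral is $\sum c_jz_lM^\circ_{jl}$, and its cost is at most $\mathcal I(M^\circ)$.

An entry $M^\circ_{jl}$ is nonzero only if $j<l$, or if $j=l$ and $c_j^2\le\varepsilon^{1/4}$. By (5) and (8), the kernel is therefore supported where

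$$u\le-\kappa'(t)+C\varepsilon^{1/4}.$$

Since $-\kappa'(t)\ge-\kappa'(R^2)>0$, this region lies inside $\Omega$ stretched by $1+C\varepsilon^{1/4}$. Combining (10), (12), (14), Lemma A.4 and Jensen's inequality gives

$$\limsup_{d\to\infty}\frac{\mathbb E\langle m,P\Phi(z)\rangle}{\sqrt d}\le\sqrt{1+C\varepsilon^{1/4}}\;V(\rho+C\varepsilon^{1/8})+C\varepsilon^{1/16}.$$

The function $V$ is continuous at $\rho$ by Lemma A.4. Let $\varepsilon\to0$, and then let the approximation error of Step 1 tend to zero. ∎

### Proof of Proposition 3.5

(a) Cauchy–Schwarz and $\|M\|_F^2\le\mathcal I(M)$ give $V(\rho)\le\rho\sqrt{|\Omega|}$.

Put $\lambda=\rho/\sqrt{1+\rho^2}$. The kernel $\lambda\mathbf 1_\Omega/\sqrt{|\Omega|}$ has cost at most $\lambda^2/(1-\lambda^2)=\rho^2$. This proves the lower bound.

Every feasible $M$ has $\|M\|\le\lambda$. Let $g(t)=\int M(u,t)\,du$. On $[t,R^2]$, this function agrees with $M^\top\mathbf 1_{[0,-\kappa'(t)]}$. Hence $\int_t^{R^2}g^2\le-\lambda^2\kappa'(t)$, and so $V(\rho)\le\lambda V_\infty$.

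For the limit, take $g\ge0$ feasible for $V_\infty$ and put $U(t)=\int_t^{R^2}g^2$. Divide $[0,R^2]$ into intervals $I_1,\dots,I_T$ of length $\Delta$, numbered from right to left. The rectangles $U(I_l)\times I_{l+1}$, $l<T$, lie in $\Omega$ and have disjoint sides, up to boundaries. On each nondegenerate one, place a constant kernel of operator norm $\lambda'<1$. The total cost is finite, and the integral is

$$\lambda'\sum_{l<T}\Big(\Delta\int_{I_l}g^2\Big)^{1/2}\ge\lambda'\int_\Delta^{R^2}g.$$

Letting $\lambda'\uparrow1$ and $\Delta\downarrow0$ proves the claim.

(b) Let $z=\hat\theta$ and let $z'$ be an independent copy. Since $\kappa$ is convex and decreasing, and $\frac12\mathbb E|z-z'|^2\le R^2$,

$$\mathbb E\|k_z-\mathbb Ek_z\|^2=1-\mathbb E\kappa\big(\tfrac12|z-z'|^2\big)\le1-\kappa(R^2).$$

Apply Lemma A.1(b) with $Y=z$, $\Lambda=0$ and $\phi=-\sqrt d\,(k_z-\mathbb Ek_z)$. ∎
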